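# Mean-Field Games with Population-Dependent Constraints: A Sharp Condition on the Law of the Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniqueness theorem of Hu and Lyu for constrained mean-field games requires the constraints to be independent of the population. We study finite games in which a congestion cost is both subtracted from an agent's reward and capped by her threshold. Transitions do not depend on the population, a cost-free policy is available, and thresholds vary across agents with law $\nu$. For polynomial congestion of degree at most $\alpha$, with nonnegative coefficients and positive constant term, we prove that equilibrium prices are unique in every such game if and only if $\nu$ has a density $\rho$ on $(0,\infty)$ with $w^{-2/\alpha}\rho(w)$ nonincreasing. The same condition governs computation. If it holds, fictitious play finds the prices with mean squared error $O(1/n)$, and the prices of all decentralized $N$-player equilibria converge at rate $O(N^{-1/2})$. If it fails, approximating equilibrium prices to constant accuracy is PPAD-hard for games with many types of agents. The main tool is a nonlinear law of demand, which extends Hildenbrand's theorem to densities that need not decrease.

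## 1 Introduction

Mean-field games [2, 3] replace a large stochastic game by the problem of one agent facing a population. Much of their usefulness comes from the monotonicity condition of Lasry and Lions. When agents dislike crowds, the equilibrium is typically unique, simple learning rules find it, and finite games converge to it.

Hu and Lyu [1] introduced constrained mean-field games (CMFGs), in which every agent must also keep an expected cost below a threshold. The cost may depend on the population, so a crowd changes what an agent can afford. They prove existence, reformulate equilibrium as an optimization problem, and obtain approximate equilibria of finite games. Their uniqueness theorem, however, excludes population-dependent constraints. They also provide no globally convergent algorithm and no convergence theorem for finite-player equilibria.

The obstacle is an income effect. When a cheap option becomes congested, a constrained agent may have to give up an expensive option and use the congested one more. Example 1 shows that this destroys uniqueness even for affine costs.

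**Our work and approach.** We let the threshold vary across agents with law $\nu$ and determine exactly which laws remove this obstacle. Throughout, transitions are independent of the population, agents have a cost-free policy, and the population acts through one congestion cost that appears in both the reward and the constraint. For polynomial congestion of degree at most $\alpha$ (Definition 2), the condition is
$$\nu\text{ has a density }\rho\text{ on }(0,\infty),\text{ and }w^{-2/\alpha}\rho(w)\text{ is nonincreasing.}\tag{1}$$

- If (1) holds, equilibrium prices are unique for all dynamics and base rewards (Theorem 3.1). Fictitious play finds them at a polynomial rate (Theorem 4.1), and they are the limit of the prices of all decentralized $N$-player equilibria (Theorem 5.1). The interaction need not be weak.
- If (1) fails, some one-period game with a single type has several equilibrium prices (Theorem 3.1). With many types, approximating equilibrium prices is PPAD-hard (Theorem 4.2).

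For example, with affine congestion and Gamma-distributed thresholds, the transition occurs exactly at shape parameter $3$. A common finite threshold, as in [1], never satisfies (1). For general monotone price maps, the exact condition for uniqueness is that $\rho$ be nonincreasing.

The positive results extend to several constraints that share the congestion term, under a sufficient condition on their thresholds (Theorem 6.1). The restriction to one congestion term cannot be dropped (Proposition 6.2).

**Related work.** The closest result on mean-field games is [1, Theorem 3.5], which corresponds here to infinite thresholds. State and mixed constraints that do not move with the population are studied in [5, 6]. A CMFG is a quasi-variational inequality. For these, the standard uniqueness criterion asks the feasible set to move slowly [7], and monotone instances are PPAD-hard in general [8]. Harks [14] characterizes the cost classes that give uniqueness in atomic splittable congestion games, without budgets. Fictitious play for mean-field games was studied in [13].

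The idea that dispersed budgets neutralize income effects is due to Hildenbrand [9]. He proved that aggregate demand is monotone when the income density is nonincreasing, which is essentially the case $\beta=0$ of Theorem 3.2. Later work admits other densities by restricting how demand varies with income [10, 11]. We keep the agents' problems arbitrary and change the inequality instead. We know of no earlier version for $\beta>0$. Example 1 is the classical Giffen effect. Our hardness proof follows the principle of [12] that non-monotone demand can be used to encode hard problems.

**Organization of the paper.** Section 2 sets up the model. Section 3 characterizes uniqueness, Section 4 treats computation, and Section 5 treats finite games. Section 6 discusses further population-dependent terms. The proofs for Sections 4 and 5 are in the appendices.

## 2 Constrained Mean-Field Games with Dispersed Thresholds

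There are finitely many types $i$, with masses $\omega_i>0$ summing to one. Each type controls a Markov decision process with finite horizon, state space and action space. Its transitions are independent of the population, and it may face any number of population-independent constraints. As in [4] and [1, Lemma 3.2], we represent a policy by its occupation measure $d$. The admissible occupation measures form a nonempty polytope $K_i$, and the expected base reward is a linear function $r_i\cdot d$.

Agents interact through a finite set $\mathcal E$ of resources. Each triple of time, state and action uses a nonnegative amount of each resource, so a policy has expected usage $U_id\in\mathbb R_+^{\mathcal E}$, linear in $d$. The *load* $x$ is the mean usage in the population. It determines prices $p=\varphi(x)$, where $\varphi$ is continuous and has positive entries on the compact convex set of possible loads.

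Each agent has a threshold $w\in(0,\infty]$ with law $\nu$, independent of her type.

**Constrained MDP.** Given $p$, an agent of type $i$ with threshold $w$ solves
$$v_i(p,w)=\max\{\,r_i\cdot d-p\cdot U_id\ :\ d\in K_i,\ \ p\cdot U_id\le w\,\}.\tag{2}$$

Any positive weight on the cost in the objective can be absorbed into $r_i$. The following assumption is in force throughout.

**Assumption 1 (Cost-free policy).** Unless $\nu$ is concentrated at $\infty$, each $K_i$ contains a point $d$ with $U_id=0$.

**Definition 1 (Nash equilibrium).** For $\delta\ge0$, a point $d\in K_i$ is *$\delta$-optimal* for $(p,w)$ if
$$p\cdot U_id\le w+\delta,\qquad r_i\cdot d-p\cdot U_id\ge v_i(p,w)-\delta .$$
A *profile* is a family of measurable maps $w\mapsto d_i(w)\in K_i$. Its load is $x=\sum_i\omega_i\int U_id_i(w)\,\nu(dw)$. It is $\delta$-optimal at $p$ if each $d_i(w)$ is $\delta$-optimal for $\nu$-almost every $w$. It is a *$\delta$-equilibrium* if it is $\delta$-optimal at $\varphi(x)$. We omit $\delta$ when it is zero.

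**Remark 2.1.** Suppose there is one type, $\nu$ is a point mass, and each resource is used at a single time. Then this is a CMFG in the sense of [1], and Assumption 1 gives strict feasibility. If instead $w=\infty$, $U$ is the identity, and $\varphi$ is a large constant minus the reward, we obtain the games of [1, Theorem 3.5].

**Example 1 (A common threshold).** There is one period and there are three actions:

- abstaining has base reward $0$ and cost $0$;
- a congested action has base reward $12$ and cost $p=1+6x$, where $x$ is the fraction choosing it;
- a premium action has base reward $16$ and cost $6$.

Every agent has threshold $5$. For $p\in\{3,4\}$, the pairs of cost and net reward, $(0,0)$, $(p,12-p)$ and $(6,10)$, form an increasing, strictly concave chain. The best response therefore mixes the last two actions and spends exactly $5$, which gives $x=1/(6-p)$. Both $x=1/3$ and $x=1/2$ are equilibria.

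We consider two classes of price maps.

**Definition 2.** The map $\varphi$ is *monotone* if $(\varphi(x)-\varphi(x'))\cdot(x-x')>0$ whenever $\varphi(x)\ne\varphi(x')$. For an integer $\alpha\ge1$, it has *degree $\alpha$* if each $\varphi_e$ is a polynomial in $x_e$ alone, of degree at most $\alpha$, with nonnegative coefficients and $\varphi_e(0)>0$.

Maps satisfying the strict Lasry–Lions condition are monotone, and so are maps of degree $\alpha$.

**Definition 3.** For $\beta\ge0$, the law $\nu$ is *$\beta$-dispersed* if its restriction to $(0,\infty)$ has a density $\rho$ such that $w^{-\beta}\rho(w)$ is nonincreasing. An atom at $\infty$ is allowed.

Gamma, Weibull and log-logistic laws are $\beta$-dispersed exactly when their shape parameter is at most $1+\beta$.

For a game of degree $\alpha$, let $\bar x_e=\max_i\max_{d\in K_i}(U_id)_e$. We let $B\ge1$ be a common upper bound for the numbers $\bar x_e$, $1/\varphi_e(0)$, $\varphi_e(\bar x_e)$ and $\varphi_e'(\bar x_e)$. Unmarked norms are Euclidean.

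## 3 Existence and Uniqueness of Nash Equilibrium

**Theorem 3.1 (Characterization of uniqueness).** Fix $\nu$, and consider the games of Section 2 with threshold law $\nu$.

1. Every such game has an equilibrium.
2. Every game of degree $\alpha$ has a unique equilibrium price vector $p^*$ if and only if $\nu$ is $(2/\alpha)$-dispersed. In that case, the load $x$ of any $\delta$-equilibrium satisfies $\|\varphi(x)-p^*\|^2\le4B^9\delta$.
3. Every game with a monotone price map has a unique equilibrium price vector if and only if $\nu$ is $0$-dispersed.

When the condition in 2 or 3 fails, there is a counterexample with one type, one period and two resources.

**Remark 3.1.** Prices determine the value of every agent. In part 2 they also determine the load of every resource whose price is not constant. In part 3 they determine the whole load when $\varphi$ is strictly monotone.

Sufficiency rests on the two results of Section 3.1, and necessity on the two lemmas of Section 3.2.

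### 3.1 A Nonlinear Law of Demand

For $\sigma\ge1$, positive price vectors $p,q$ and loads $x,x'$, set
$$Q_\sigma(p,x;q,x')=\sum_{e}\big(p_e^\sigma-q_e^\sigma\big)\big(p_e^{1-\sigma}x_e-q_e^{1-\sigma}x'_e\big).$$
For $\sigma=1$ this is the usual pairing $(p-q)\cdot(x-x')$.

**Theorem 3.2 (Law of demand).** Let $\nu$ be $\beta$-dispersed and let $\sigma=1+\beta/2$. Let $x$ be the load of a profile that is $\delta$-optimal at $p$, and $x'$ the load of a profile that is $\delta'$-optimal at $q$. With $R=\max_e\max\{p_e/q_e,\,q_e/p_e\}$,
$$Q_\sigma(p,x;q,x')\le\sigma R^\sigma(\delta+\delta').$$

*Proof.* Put $a_e=p_e((q_e/p_e)^\sigma-1)$ and $a'_e=q_e((p_e/q_e)^\sigma-1)$, so that $Q_\sigma=-(a\cdot x+a'\cdot x')$. By linearity it suffices to treat one type, and we drop its index. Let $y(w)$ and $y'(w)$ be the usages in the two profiles.

**Step 1: infinite thresholds.** For $w=\infty$, adding the two optimality inequalities gives $(q-p)\cdot(y-y')\ge-(\delta+\delta')$. Bernoulli's inequality gives $a\ge\sigma(q-p)$ and $a'\ge\sigma(p-q)$. Hence $a\cdot y+a'\cdot y'\ge-\sigma(\delta+\delta')$. It remains to treat finite thresholds, if there are any.

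**Step 2: equivalent thresholds.** We regard the unspent part $\ell$ of the threshold as one more good, whose price is always $1$. Let $P=K\times[0,\infty)$ and
$$V(p,w)=\max\{r\cdot d+\ell:\ (d,\ell)\in P,\ p\cdot Ud+\ell\le w\}=w+v(p,w).$$
As a function of $w\in[0,\infty)$, this is continuous, strictly increasing and unbounded. Moreover, $V(p,0)$ does not depend on $p$. So there is an increasing homeomorphism $h$ of $[0,\infty)$ with
$$V(q,h(w))=V(p,w).$$
Exchanging $p$ and $q$ replaces $h$ by $h^{-1}$. Since $V(q,\,q\cdot Ud+\ell)\ge r\cdot d+\ell$ for every $(d,\ell)\in P$,
$$(d,\ell)\in P\ \text{ and }\ r\cdot d+\ell\ge V(p,w)\quad\Longrightarrow\quad q\cdot Ud+\ell\ge h(w).\tag{3}$$
Applying (3) to a maximizer gives $h(w)\le Rw$ and $h(w)\le w+C$, with $C$ independent of $w$. The same bounds hold for $h^{-1}$.

**Step 3: a bound for one agent.** Let $d$ be $\delta$-optimal for $(p,w)$, and put $y=Ud$ and $\ell=w+\delta-p\cdot y$. Then $(d,\ell)$ satisfies the hypothesis of (3). Apply Jensen's inequality to the values $q_e/p_e$ and $1$, with weights $p_ey_e$ and $\ell$. The weights sum to $w+\delta$, so
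$$a\cdot y+w+\delta\ \ge\ (w+\delta)^{1-\sigma}(q\cdot y+\ell)^\sigma\ \ge\ (w+\delta)^{1-\sigma}h(w)^\sigma .$$
By convexity, $(w+\delta)^{1-\sigma}\ge w^{1-\sigma}-(\sigma-1)\delta w^{-\sigma}$. Using $h(w)\le Rw$, we obtain
$$a\cdot y\ge w^{1-\sigma}\big(h(w)^\sigma-w^\sigma\big)-\sigma R^\sigma\delta .$$
Adding the symmetric bound gives
$$a\cdot y(w)+a'\cdot y'(w)\ge G(w)-\sigma R^\sigma(\delta+\delta'),$$
where
$$G(w)=w^{1-\sigma}\big(h(w)^\sigma+h^{-1}(w)^\sigma-2w^\sigma\big).$$
The bounds at the end of Step 2 show that $G$ is bounded.

**Step 4: integration over thresholds.** Let $H(t)=h(t^{1/\sigma})^\sigma$, another increasing homeomorphism of $[0,\infty)$. Since $\beta=2\sigma-2$, the substitution $t=w^\sigma$ gives, for every $b>0$,
$$\sigma\int_0^bG(w)\,w^\beta\,dw=\int_0^{b^\sigma}H(t)\,dt+\int_0^{b^\sigma}H^{-1}(t)\,dt-b^{2\sigma}\ \ge\ 0,$$
by Young's inequality. Now write
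$$\rho(w)=w^\beta\int_0^\infty\mathbf 1\{w^{-\beta}\rho(w)>\lambda\}\,d\lambda .$$
Each of these level sets is empty or a bounded interval with left endpoint $0$. By Fubini's theorem $\int G\rho\,dw\ge0$, which completes the proof. ∎

The next lemma shows that $Q_\sigma$ has the opposite sign on the graph of $\varphi$.

**Lemma 3.3.** Let $\varphi$ have degree $\alpha$, and let $\sigma=1+1/\alpha$. Take $x,x^*\in\prod_e[0,\bar x_e]$, and put $p=\varphi(x)$ and $p^*=\varphi(x^*)$. Define
$$g_e(u)=\big(\varphi_e(u)^\sigma-(p_e^*)^\sigma\big)\varphi_e(u)^{1-\sigma},\qquad W(x)=\sum_e\int_{x_e^*}^{x_e}g_e(u)\,du .$$
Then $0\le g_e'\le2B^5$ on $[0,\bar x_e]$, and
$$\frac{\|p-p^*\|^2}{2B}\le W(x)\le B^4\,Q_\sigma(p,x;p^*,x^*).$$

*Proof.* We have $g_e(x_e^*)=0$ and
$$g_e'=\varphi_e'\big(1+(\sigma-1)(p_e^*/\varphi_e)^\sigma\big).$$
Since $\sigma\le2$, this gives $\varphi_e'\le g_e'\le2B^5$. In particular $|g_e|\ge|\varphi_e-p_e^*|$. Together with $\varphi_e'\le B$, this proves the lower bound on $W$.

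For the upper bound, the degree condition gives $\varphi_e(u)-u\varphi_e'(u)/\alpha\ge\varphi_e(0)$. Therefore
$$\big(u\,\varphi_e(u)^{1-\sigma}\big)'\ge\varphi_e(0)\,\varphi_e(u)^{-\sigma}\ge B^{-3}.$$
The two factors in each term of $Q_\sigma$ thus have the same sign, and
$$Q_\sigma\ge B^{-3}\sum_e|p_e^\sigma-(p_e^*)^\sigma|\,|x_e-x_e^*|\ge B^{-4}\sum_e|g_e(x_e)|\,|x_e-x_e^*|\ge B^{-4}W(x).\qquad∎$$

### 3.2 Agents with Prescribed Income Effects

Consider resources $1,\dots,m$, together with a resource $0$ of constant price $1$. A *curve* is a continuous piecewise linear map $f:[0,\infty]\to\mathbb R^m_+$ with knots $0=w_0<\dots<w_n<\infty$ such that:

- $\|f(w)\|_1\le w$ for all $w$;
- $f$ is constant after $w_n$;
- no knot is an atom of $\nu$.

The *ladder* of $f$ is a one-period type with actions $l=0,\dots,n$. Action $l$ uses $f(w_l)$ of the resources $1,\dots,m$ and $w_l-\|f(w_l)\|_1$ of resource $0$. Its base reward is $3w_l-w_l^2/(2w_n)$. Action $0$ is cost-free.

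**Lemma 3.4.** For $p\in\mathbb R^m$ near $\mathbf 1$, the ladder of $f$ has a unique best response at each threshold. Its mean usage of the resources $1,\dots,m$ is
$$D^f(p)=\int f\,d\nu-\Big(\int f'f^\top d\nu\Big)(p-\mathbf 1)+o(\|p-\mathbf 1\|).$$

*Proof.* Action $l$ costs $w_l+(p-\mathbf 1)\cdot f(w_l)$. At $p=\mathbf 1$, the pairs of cost and net reward form a strictly increasing, strictly concave chain. This persists for nearby $p$. An agent therefore takes action $n$ if she can afford it, and otherwise mixes two adjacent actions so as to spend exactly $w$.

For finite $w$, her usage is $f(u)$, where $u+(p-\mathbf 1)\cdot f(u)=w$. This is Lipschitz in $p$, uniformly in $w$. If $w$ is not a knot, its derivative at $p=\mathbf 1$ is $-f'(w)f(w)^\top$. For $w=\infty$ the usage is constant. Dominated convergence gives the claim. ∎

Define
$$J[f]=\int f'f^\top d\nu+\frac1\alpha\operatorname{diag}\Big(\int f\,d\nu\Big).$$

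**Lemma 3.5.** If $\nu$ is not $(2/\alpha)$-dispersed, there is a scalar curve $f$ with $J[f]<0$.

*Proof.* Suppose that $J[f]\ge0$ for all scalar curves. Interpolating on fine grids that avoid the atoms of $\nu$, we obtain
$$\int\big[(f^2/2)'+f/\alpha\big]\,d\nu\ge0\quad\text{for all }f\in C_c^1(0,\infty)\text{ with }0\le f(w)\le w.\tag{4}$$

Fix a nonnegative $\zeta\in C_c^1(0,\infty)$. Let $\Theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply (4) to
$$f(w)=w\,\Theta\big((\zeta(w)-t)/\epsilon\big)$$
and integrate over $t>0$. Put $\Gamma_\epsilon(z)=\int_0^z\Theta(u/\epsilon)^2du$, and note that $\int_0^z\Theta(u/\epsilon)\,du\le z$. The result is
$$\int\Big[\big(\tfrac12w^2\,\Gamma_\epsilon(\zeta)\big)'+w\zeta/\alpha\Big]d\nu\ge0 .$$
As $\epsilon\to0$, we have $\Gamma_\epsilon(\zeta)\to\zeta$ and $\Gamma_\epsilon'(\zeta)\zeta'\to\zeta'$, pointwise and boundedly. Here we use that $\zeta'=0$ wherever $\zeta=0$. The limiting inequality can be written as
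$$\int\big(w^{2+2/\alpha}\zeta\big)'\,w^{-2/\alpha}\,\nu(dw)\ge0 .$$
Thus the measure $w^{-2/\alpha}\nu(dw)$ has a nonpositive distributional derivative on $(0,\infty)$. It is therefore given by a nonincreasing density, so $\nu$ is $(2/\alpha)$-dispersed. ∎

*Proof of Theorem 3.1.* **Existence.** For each $w>0$, Assumption 1 makes the feasible set in (2) continuous in $p$. By Berge's theorem, best responses are upper hemicontinuous with nonempty compact convex values. Integration against $\nu$ preserves these properties [15]. Kakutani's theorem then applies to the correspondence that sends $x$ to the loads of the optimal profiles at $\varphi(x)$.

**Sufficiency.** In part 2, let $x^*$ be an equilibrium load and $x$ the load of a $\delta$-equilibrium. Here $R\le B^2$ and $\sigma\le2$, so Theorem 3.2 gives $Q_\sigma\le2B^4\delta$. Lemma 3.3 yields the stated bound, and $\delta=0$ gives uniqueness.

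In part 3, Theorem 3.2 with $\sigma=1$ gives $(\varphi(x)-\varphi(x^*))\cdot(x-x^*)\le0$ for any two equilibrium loads. Their prices therefore coincide.

**Necessity.** Suppose $\nu$ is not $(2/\alpha)$-dispersed, and take the ladder of the curve $f$ from Lemma 3.5. Since $\int f'f\,d\nu<0$, the number $x_0=D^f(1)$ is positive. By Lemma 3.4, the derivative of $D^f$ at $1$ exceeds $x_0/\alpha$. Hence, for some $p>1$ close to $1$,
$$x_1:=D^f(p)>p^{1/\alpha}x_0 .$$
Define
$$\varphi(x)=\frac{x_1^\alpha-p\,x_0^\alpha}{x_1^\alpha-x_0^\alpha}+\frac{p-1}{x_1^\alpha-x_0^\alpha}\,x^\alpha .$$
Both coefficients are positive, $\varphi(x_0)=1$ and $\varphi(x_1)=p$. So $1$ and $p$ are both equilibrium prices.

Finally, a law that is $(2/\alpha)$-dispersed for every $\alpha$ is $0$-dispersed, as one sees by letting $\alpha\to\infty$. Since maps of degree $\alpha$ are monotone, the same examples prove necessity in part 3. ∎

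## 4 Computation of Nash Equilibrium

We use a sampled form of fictitious play. Start from any $x^0\in\prod_e[0,\bar x_e]$. In round $n\ge0$, draw a fresh type and threshold, and solve (2) at the prices $\varphi(x^n)$. Let $y^n$ be the expected usage of the solution, with ties broken in any measurable way. Set
$$x^{n+1}=x^n+\eta_n(y^n-x^n),\qquad \eta_n=\frac{2}{2+nB^{-4}} .$$

**Theorem 4.1 (Convergence of fictitious play).** If the game has degree $\alpha$ and $\nu$ is $(2/\alpha)$-dispersed, then for all $n\ge1$,
$$\mathbb E\|\varphi(x^n)-p^*\|^2\le\frac{8\,|\mathcal E|\,B^{16}}{n}.$$

Each round solves one linear program. Thus $O(|\mathcal E|B^{16}\epsilon^{-2})$ samples and linear programs give the equilibrium prices within $\epsilon$, with probability at least $2/3$. We have not optimized the power of $B$.

For every other threshold law the problem is hard.

**Theorem 4.2 (Hardness).** Fix $\alpha$ and a law $\nu$ that is not $(2/\alpha)$-dispersed. There is a constant $\epsilon>0$ for which the following problem is PPAD-hard: given a game of degree $\alpha$ with threshold law $\nu$, find a vector within $\epsilon$, in the maximum norm, of an equilibrium price vector. This holds for one-period games with rational data, $O(|\mathcal E|)$ types, and $B$ polynomial in $|\mathcal E|$.

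Both theorems are proved in Appendix A.

**Remark 4.1.** Take affine congestion and $\rho(w)=(\beta+1)w^\beta$ on $(0,1)$, with $\beta\ge0$. Theorem 4.1 applies when $\beta\le2$, and Theorem 4.2 applies for every $\beta>2$.

## 5 Convergence of Nash Equilibria in Finite-Player Games

Each of $N$ players draws a type and a threshold, privately and independently. Policies are decentralized: a player uses only these data and her own trajectory, and her occupation measure must lie in the polytope of her type. Different players may use different policies.

Let $Y^j$ be the realized usage of player $j$, and let $X^N=N^{-1}\sum_jY^j$. Her cost is $\varphi(X^N)\cdot Y^j$, and her payoff is her base reward minus this cost.

Following [1, Section 5], we call a strategy profile an *$\epsilon$-equilibrium* if two conditions hold for each player, conditionally on almost every type and threshold $w$. Her expected cost is at most $w+\epsilon$, and no policy with expected cost at most $w$ raises her expected payoff by more than $\epsilon$.

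**Theorem 5.1 (Mean-field limit).** Suppose the game has degree $\alpha$ and $\nu$ is $(2/\alpha)$-dispersed. There is a constant $C$, depending only on the game, such that every $\epsilon$-equilibrium of the $N$-player game satisfies
$$\mathbb E\|\varphi(X^N)-p^*\|^2\le C\Big(\epsilon+\frac1N\Big).$$

This goes in the opposite direction to [1, Theorem 5.1], which builds approximate equilibria of the finite game from a mean-field equilibrium. The proof is in Appendix B.

## 6 Further Population-Dependent Terms

Several constraints may contain the congestion cost. Replace the constraint in (2) by
$$b_{ij}\cdot d+p\cdot U_id\le\gamma_j,\qquad j=1,\dots,k,\tag{5}$$
where $b_{ij}\ge0$ and the cost-free policy satisfies $b_{ij}\cdot d=0$. Positive weights on the congestion cost can be removed by rescaling. In the approximate notions of optimality and equilibrium, each constraint is relaxed by the same amount.

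**Theorem 6.1 (Several constraints).** Suppose $\gamma_1,\dots,\gamma_k$ are positive, finite, and independent of each other and of the type. Suppose the law of $\gamma_j$ is $\beta_j$-dispersed. Then Theorem 3.2 holds under (5) for every $\beta\ge\sum_j\beta_j$.

Consequently, if the game has degree $\alpha$ and $\sum_j\beta_j\le2/\alpha$, equilibrium prices exist and are unique, and Theorems 4.1 and 5.1 hold. If all $\beta_j=0$, equilibrium prices are unique for every monotone price map.

*Proof.* Write $\gamma=\gamma^0+w\mathbf 1$ with $w=\min_j\gamma_j$. On each region where a given index attains the minimum, this is a linear change of variables with Jacobian one. Given $\gamma^0$, the variable $w$ therefore has density proportional to $\prod_j\rho_j(\gamma_j^0+w)$ on $(0,\infty)$. Since $(\gamma_j^0+w)/w$ is nonincreasing, this conditional law is $\beta$-dispersed.

Fix a type and $\gamma^0$. In the proof of Theorem 3.2, replace $P$ by
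$$P=\{(d,\ell):\ d\in K,\ \ b_j\cdot d\le\gamma_j^0+\ell\ \text{ for all }j\}.$$
This polyhedron is preserved when $\ell$ increases, and it contains the cost-free policy with $\ell=0$. All its points have $\ell\ge0$, because some $\gamma_j^0$ vanishes. The identity $V=w+v$ still holds, so Steps 2–4 apply unchanged. Integrating over $\gamma^0$ proves the law of demand.

The cost-free policy is strictly feasible for (5), so the existence proof is unchanged. The proofs of uniqueness and of Theorems 4.1 and 5.1 use the threshold law only through Theorem 3.2. ∎

In contrast, dispersion cannot accommodate a second, unrelated congestion term.

**Proposition 6.2.** Suppose $\nu((0,\infty))>0$. If the reward may contain an additional linear congestion term that is absent from the constraint, there is a one-period game with two types, affine monotone rewards and costs, and two distinct equilibrium prices.

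*Proof.* Choose $a$ with $\nu((0,a))>0$. Each type has mass $1/2$ and can either abstain or use one unit of a resource with price $a(1+x)$. Using it also contributes $\theta_i$ to a second load $z$ and lowers the reward by $M\theta_iz$. Here $\theta_1=1$ and $\theta_2=\theta>0$.

A type with positive net reward has mean usage $D(p)=\int\min\{1,w/p\}\,d\nu$. This function is positive, continuous and strictly decreasing on $[a,\infty)$. Let $p_0$ and $p_1$ solve
$$p_0=a\big(1+D(p_0)/2\big),\qquad p_1=a\big(1+D(p_1)\big).$$
These are the prices when only type 1 is active and when both types are active, and $p_1>p_0$. For small $\theta$, the corresponding second loads satisfy
$$z_1=(1+\theta)D(p_1)/2<D(p_0)/2=z_0 .$$
For large $M$ we can therefore choose a base reward $r_2$ with
$$p_1+M\theta z_1<r_2<p_0+M\theta z_0 .$$
Take $r_1$ large enough that type 1 is always active. Then both $p_0$ and $p_1$ are equilibrium prices. ∎

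We do not prove that the condition of Theorem 6.1 is necessary when $k\ge2$. Population-dependent transitions, such as those of the epidemic model in [1], are outside the scope of our results.

## Appendix A. Proofs of Results in §4

### Proof of Theorem 4.1

Fix an equilibrium load $x^*$, and let $g$ and $W$ be as in Lemma 3.3. Write $p^n=\varphi(x^n)$. Given the past, the mean $\bar y^n$ of $y^n$ is the load of an optimal profile at $p^n$. Theorem 3.2 and Lemma 3.3 give
$$g(x^n)\cdot(\bar y^n-x^n)=Q_\sigma(p^n,\bar y^n;p^*,x^*)-Q_\sigma(p^n,x^n;p^*,x^*)\le-B^{-4}W(x^n).$$
Put $c=B^{-4}$. Since $g_e'\le2B^5$ and $\|y^n-x^n\|^2\le|\mathcal E|B^2$, Taylor's formula gives
$$\mathbb EW(x^{n+1})\le(1-c\eta_n)\,\mathbb EW(x^n)+|\mathcal E|B^7\eta_n^2 .$$

We claim that $\mathbb EW(x^n)\le C_0\eta_n$, where $C_0=2|\mathcal E|B^{11}$. This holds for $n=0$, because $\eta_0=1$ and $W\le|\mathcal E|B^7$. If it holds for $n$, then
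$$\mathbb EW(x^{n+1})\le C_0\eta_n\Big(1-\frac{c\eta_n}2\Big)\le\frac{C_0\eta_n}{1+c\eta_n/2}=C_0\eta_{n+1}.$$
The theorem follows from $\|p^n-p^*\|^2\le2BW(x^n)$ and $\eta_n\le2B^4/n$. ∎

### Proof of Theorem 4.2

Rubinstein [16] proved that, for some constant accuracy, finding an approximate Nash equilibrium of a polymatrix game of degree three with two actions per player is PPAD-hard. Encode the mixed strategy of player $e$ by $z_e\in[-1,1]$. After rescaling, the payoff difference between her actions is $(Az+b)_e$. Here the entries of $A$ and $b$ lie in $[-1,1]$, and $A$ is supported on the edges of a graph of degree at most three.

It is therefore PPAD-hard, for some constant $\epsilon_0\in(0,1)$, to find $z\in[-1,1]^m$ such that
$$z_e<1\ \Rightarrow\ (Az+b)_e\le\epsilon_0,\qquad z_e>-1\ \Rightarrow\ (Az+b)_e\ge-\epsilon_0 .\tag{6}$$
After rounding the entries and decreasing $\epsilon_0$, we may assume that they belong to a fixed finite set.

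**Step 1: every $2\times2$ matrix is a nonnegative combination of matrices $J[f]$.** By Lemma 3.5 there is a scalar curve $f_-$ with $J[f_-]<0$, and hence $\int f_-'f_-\,d\nu<0$. In particular $\nu$ charges $(0,\infty)$. Choose non-atoms $0<u_1<u_2<\infty$ with $\nu((u_1,u_2))>0$, and let $f_+(w)=\min\{w,u_2\}$. Then $\int f_+'f_+\,d\nu>0$ and $J[f_+]>0$.

The curves $(f_\pm,0)$ and $(0,f_\pm)$ generate all diagonal matrices. The curves $\frac12(f_+,f_+)$ and $\frac12(f_-,f_-)$ give symmetric matrices whose off-diagonal entries are positive and negative, respectively. So all symmetric matrices are generated.

Finally, for $f=\frac12(\min\{w,u_2\},\min\{w,u_1\})$,
$$J[f]_{12}-J[f]_{21}=\tfrac14\,u_1\,\nu((u_1,u_2))>0 .$$
Exchanging the coordinates reverses this sign. This proves the claim.

**Step 2: encoding $Az+b$.** We use resources $1,\dots,m$ and the constant-price resource $0$. For now, masses are not normalized.

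For each edge, write the negative of the corresponding $2\times2$ principal submatrix of $A$ as in Step 1. Add the ladders of the curves that occur, with the coefficients as masses. For each resource, also add the ladders of $f_+$ and $f_-$, with positive masses chosen so that their values of $J$ cancel. The mass-weighted sum of all the matrices $J[f]$ is then $-A$.

Let $D(p)$ be the total usage of these ladders. The vector $x^0=D(\mathbf 1)$ is positive. By Lemma 3.4, for $z\in[-1,1]^m$,
$$D_e(\mathbf 1+\eta z)=x_e^0+\frac{\eta}{\alpha}x_e^0z_e+\eta(Az)_e+o(\eta).$$
The error is uniform in $z$, $e$ and the instance, because only finitely many local configurations occur. Define
$$\varphi_e(x)=\eta+(1-\eta)\Big(\frac{x}{x_e^0-\eta b_e}\Big)^\alpha .$$
Then
$$\varphi_e^{-1}(1+\eta z_e)=x_e^0-\eta b_e+\frac\eta\alpha x_e^0z_e+O(\eta^2).$$
We can thus fix a small rational $\eta>0$, depending only on $\nu$ and $\alpha$, such that Lemma 3.4 describes all the ladders on the cube $\mathbf 1+\eta[-1,1]^m$ and
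$$\big|D_e(\mathbf 1+\eta z)-\varphi_e^{-1}(1+\eta z_e)-\eta(Az+b)_e\big|\le\eta\epsilon_0/4 .\tag{7}$$

Only finitely many real constants appear in this construction, over all instances. The functions in (7) depend continuously on them, uniformly on the cube, and the chains of Lemma 3.4 remain strictly increasing and strictly concave under small perturbations. We replace these constants by nearby rationals, keeping zeros and signs, so that (7) holds with $\eta\epsilon_0/2$ on the right.

**Step 3: confining the prices.** We make two additions.

First, a ladder agent may replace her usage of any resource $e\ge1$ by $1+\eta$ times as much of resource $0$, with the same base reward. This gives at most four versions of each action.

Second, for each $e\ge1$ we add a *reserve* type. It either abstains or uses one unit of $e$ for base reward $1-\eta$. Its mass is a constant integer $M_0$ with $M_0\int\min\{1,w\}\,d\nu>\varphi_e^{-1}(1)$.

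Consider an equilibrium with load $x$ and prices $p$. If $p_e>1+\eta$, nobody uses $e$, so $p_e=\varphi_e(0)<1$, a contradiction. If $p_e<1-\eta$, each reserve agent for $e$ uses at least $\min\{1,w\}$, so $p_e>1$, again a contradiction. Hence $p=\mathbf 1+\eta z^*$ with $z^*\in[-1,1]^m$.

At such prices, replacement never lowers the cost of an action. The ladder agents therefore mix their actions as in Step 2, up to the choice of version.

- If $z_e^*<1$, nobody replaces $e$, so $x_e\ge D_e(p)$.
- If $z_e^*>-1$, the reserve type abstains, so $x_e\le D_e(p)$.

Since $x_e=\varphi_e^{-1}(p_e)$, the estimate of Step 2 shows that $z^*$ satisfies (6) with $\epsilon_0/2$ in place of $\epsilon_0$.

**Step 4: conclusion.** Let $\tau=\epsilon_0/12$ and $\epsilon=\eta\tau$. An $\epsilon$-approximation of $p$ gives $\hat z$ with $\|\hat z-z^*\|_\infty\le\tau$. Set $z_e=1$ if $\hat z_e\ge1-\tau$, set $z_e=-1$ if $\hat z_e\le-1+\tau$, and set $z_e=\hat z_e$ otherwise.

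Then $\|z-z^*\|_\infty\le2\tau$, so $\|Az-Az^*\|_\infty\le\epsilon_0/2$. Also, $z_e<1$ implies $z_e^*<1$, and $z_e>-1$ implies $z_e^*>-1$. Hence $z$ solves (6).

Finally, the total mass is $M=O(m)$. Dividing the masses by $M$ and replacing $\varphi_e(x)$ by $\varphi_e(Mx)$ leaves the equilibrium prices unchanged, and gives $B=O(m^\alpha)$. ∎

## Appendix B. Proof of the Result in §5

### Proof of Theorem 5.1

Fix an $\epsilon$-equilibrium. Put $x=\mathbb EX^N$ and $p=\varphi(x)$. Then $x$ is the load of the profile obtained by averaging the players' occupation measures at each type and threshold.

Let player $j$ use any policy, with the others unchanged. The players' trajectories are independent. Conditionally on her type, threshold and trajectory, $X^N$ therefore has mean $x+O(1/N)$ and variance $O(1/N)$. By Taylor's formula, the conditional mean of $\varphi(X^N)$ is $p+O(1/N)$.

Prices are bounded below. So there is $\theta=O(1/N)$ such that the expected cost of any policy with occupation measure $d$ lies between $(1-\theta)\,p\cdot U_id$ and $(1+\theta)\,p\cdot U_id$.

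Set $\hat p=(1+\theta)p$. A policy that is feasible for the constrained MDP at $\hat p$ is feasible in the finite game, where it earns at least as much. Conversely, $\hat p\cdot U_id$ exceeds the true expected cost by at most $O(1/N)$. Each player's equilibrium policy is therefore $\delta$-optimal at $\hat p$, with $\delta=\epsilon+O(1/N)$. By convexity, so is the averaged profile.

Theorem 3.2 now gives $Q_\sigma(\hat p,x;p^*,x^*)=O(\delta)$, where $x^*$ is a mean-field equilibrium load. Replacing $\hat p$ by $p$ changes this quantity by $O(1/N)$. Lemma 3.3 then yields
$$\|p-p^*\|^2=O(\epsilon+1/N).$$
Since $\mathbb E\|\varphi(X^N)-p\|^2=O(1/N)$ by independence, the theorem follows. ∎
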